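# ON NEWTON'S METHOD IN HILBERT SPACE AND THE THRESHOLD OF SOLVABILITY

Claude

*Autonomous unpublished manuscript*

We ask whether the sharp Kantorovich-type condition for the solvability of an equation also makes Newton's method converge. Let the derivative be Hölder continuous with exponent $p$, and let $K$ be the ratio of its Hölder constant to its Hölder constant at the starting point. In Hilbert space the answer is yes when $p=1$ and $K$ does not exceed an absolute constant $K_0>1$. For every $p<1$ the answer is no, but for $K<K_0$ the margin required is exponentially small in $1/(1-p)$. For gradient operators, again with $K<K_0$, we find the exact asymptotics of this margin as $p\to1$. On the real line we give, for all $p$ and $K$, a necessary and sufficient condition for the convergence of the damped method.

## 1. INTRODUCTION

Let $F$ be a continuously differentiable operator in a real Hilbert space $E$. We wish to solve
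$$F(x)=0\tag{1}$$
by Newton's iteration
$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x).\tag{2}$$
We take the hypotheses of Argyros [1] in affine invariant form. For some $0<p\le1$ and $0<c_1\le c$, suppose that on the closed ball with centre $x_0$ and radius $c_1^{-1/p}$,
$$\begin{gathered}\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le c\|x-y\|^p,\\ \|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le c_1\|x-x_0\|^p,\qquad \|F'(x_0)^{-1}F(x_0)\|\le r_0.\end{gathered}\tag{3}$$
Put
$$K=\frac c{c_1},\qquad a=c_1^{1/p}r_0,\qquad \gamma=\frac p{1+p}-a,\qquad \varepsilon=1-p.$$
An argument going back to Vertgeim [12] shows that (1) is solvable if $\gamma\ge0$. This is sharp, because $t-t_+^{1+p}/(1+p)-a$ has no zero when $\gamma<0$.

For $p=K=1$, Kantorovich's theorem [9] says that $\gamma\ge0$ also gives the convergence of (2), and Potra and Pták [11] supplied sharp error bounds. In the other cases the criteria known to us need a positive margin $\gamma$. For $p=1$, for instance, the condition of [4] is $a\le4/(4+\sqrt K+\sqrt{K+8})$. For $p<1$ the region between solvability and proved convergence is called the "terra incognita"; see [10, 7, 5, 2, 3]. The majorizing sequence used in [1] needs a margin at least of order $K-p$.

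We prove the following.

- (i) There is an absolute constant $K_0>1$ such that, for $p=1$ and $K\le K_0$, no margin is needed: the solvability condition $2c_1r_0\le1$ implies convergence. For $p<1$ and $K<K_0$, the margin $(K/K_0)^{2/\varepsilon}$ suffices (Theorem 1).
- (ii) On the real line there is an explicit necessary and sufficient condition for the damped method. For the undamped method on the line, $\gamma\ge0$ guarantees convergence if and only if $p=1$ and $K<3+\sqrt{10}$ (Theorem 2 and its corollary).
- (iii) Let $K<K_0$. For gradient operators, that is, when $F'(x_0)^{-1}F'(x)$ is self-adjoint, the optimal margin is asymptotically the same as on the line as $p\to1$. We compute it up to a factor $1+o(1)$. Its order is $\varepsilon\,(K/(3+\sqrt{10}))^{2/\varepsilon}$ (Theorem 3).

The main idea is to follow the iterates along the ray from $x_0$ through the unknown solution. If the solution is close to the boundary of the ball, then $F$ is nearly extremal along the whole ray, and this traps the iterates in a thin tube around it. The cross-sections of the tube play the part of the sets $Z(r)$ in Pták's nondiscrete induction.

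We do not compute $K_0$; the proof gives a value very near 1. The optimal margin for the undamped method at a fixed $p<1$ is not determined here, and general Banach spaces are not treated.

## 2. PRELIMINARIES

Replacing $F$ by $x\mapsto c_1^{1/p}F'(x_0)^{-1}F(x_0+c_1^{-1/p}x)$, we may take $x_0=0$ and work in the open unit ball $U$.

DEFINITION 1: Let $0<p\le1$, $K\ge1$ and $0<a\le p/(1+p)$. A $C^1$ operator $F:\bar U\to E$ is *admissible* if
$$\|F(0)\|\le a,\qquad\|F'(x)-I\|\le\|x\|^p,\qquad\|F'(x)-F'(y)\|\le K\|x-y\|^p.$$
It is a *gradient* if every $F'(x)$ is self-adjoint. Newton's method *succeeds* if the iterates from $0$ remain in $U$ and converge to a zero of $F$.

Let $\Gamma(p,K)$ be the infimum of the margins $\gamma\ge0$ for which the method succeeds for every admissible operator in every Hilbert space. Define $\Gamma_g$ in the same way for gradients, and $\Gamma_1$ for $E=\mathbb R$. Then $\Gamma_1\le\Gamma_g\le\Gamma$.

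From now on $c$, $C$ and the constants implied by $O$ are positive absolute constants. Set
$$\varphi(t)=t-\frac{t^{1+p}}{1+p}-a,\qquad\nu(t)=t-\frac{\varphi(t)}{\varphi'(t)}.$$
Note that $\varphi(1)=\gamma$. For $s=1-t\in(0,1]$, the binomial series and the convexity of $\varphi'$ give
$$ps\le\varphi'(t)\le ps+\varepsilon s^2\le s,\qquad-\varphi(t)=\tfrac p2s^2-\gamma+O(\varepsilon s^3),\qquad\nu(t)\le t+\tfrac s2.\tag{4}$$
For admissible $F$, $x\in U$, $y\in\bar U$ and unit vectors $u$, we have the standard estimates
$$\langle F'(x)u,u\rangle\ge\varphi'(\|x\|),\qquad\|F'(x)^{-1}\|\le\frac1{p(1-\|x\|)},\tag{5}$$
$$\|y-F(y)\|\le\|y\|-\varphi(\|y\|),\qquad\langle F(tu),u\rangle\ge\varphi(t),\tag{6}$$
$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac K{1+p}\|y-x\|^{1+p}.\tag{7}$$
The successive approximations for $x\mapsto x-F(x)$ are majorized by those for $t\mapsto t-\varphi(t)$. Hence $F$ has a zero $x^*\in\bar U$. We exclude the trivial case $x^*=0$ and write
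$$x^*=(1-\sigma)e,\quad\|e\|=1,\qquad g(t)=\langle F(te),e\rangle,\qquad\Delta=g-\varphi,\qquad P_t=F'(te)-\varphi'(t)I.$$
The scalar function $g$ is itself admissible. By (5), the quadratic form of $P_t$ is nonnegative, so $\Delta'(t)=\langle P_te,e\rangle\ge0$. Since $g(1-\sigma)=0$,
$$0\le\Delta(t)\le\tfrac12\sigma^2-\gamma\qquad(0\le t\le1-\sigma).\tag{8}$$
In particular $\sigma^2\ge2\gamma$.

LEMMA 1. *Let $F$ be admissible, and assume*
$$p\ge0.9,\qquad\sigma>0,\qquad K\sigma^{-\varepsilon}\le7.\tag{9}$$

(a) *If $\|x_n-x^*\|\le\sigma/64$, then the error is at least halved at each later step, and $\|x_{n+j}-x^*\|\le4^{-(1+p)^j}$. The hypothesis holds if $x_{n-1},x_n\in U$ and $\|x_n-x_{n-1}\|\le\sigma/32$.*

(b) *For $0\le t\le1-\sigma$ we have $\|P_t^*e\|\le C\sigma$. In particular $\Delta'(t)\le C\sigma$.*

(c) *For these $t$, with $s=1-t$ and $h(t)=\varphi'(t)^{-1}\int_t^{1-\sigma}\varphi'$,*
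$$\|N(te)-(t+h(t))e\|\le C\big(\sigma+\sqrt{s\Delta'(t)}\big).$$

PROOF: (a) Put $\omega_n=16\|x_n-x^*\|/\sigma$. If $\omega_n\le1/4$, then (5), (7) and (9) give $\omega_{n+1}\le9\cdot16^{-p}\omega_n^{1+p}\le\omega_n^{1+p}$. This proves the first assertion.

Integrating (5) along $[x^*,x]$ gives $\|x-x^*\|\le2\|F(x)\|/(p\sigma)$. By (7), a step of length at most $\sigma/32$ that ends in $U$ therefore ends within $9\cdot32^{-1-p}\sigma<\sigma/64$ of $x^*$.

(b) We use the familiar bound for the gradient of a nonnegative function (compare Glaeser [8]). By (6),
$$q(z)=\|z\|-\varphi(\|z\|)-\langle z-F(z),e\rangle\ge0\qquad(z\in\bar U).$$
The gradient $\nabla q(z)=\|z\|^{p-1}z-e+F'(z)^*e$ is $p$-Hölder with an absolute constant. Also $q(te)=\Delta(t)$ and $\nabla q(te)=P_t^*e$. For each unit vector $v$ we get
$$0\le q(te-\sigma v)\le\tfrac12\sigma^2-\sigma\langle P_t^*e,v\rangle+C\sigma^{1+p}.$$
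Since $\sigma^p\le7\sigma$, this proves (b).

(c) Put $M=F'(te)$. From $-F(te)=\int_t^{1-\sigma}F'(\tau e)e\,d\tau$ we obtain
$$M\big(N(te)-(t+h(t))e\big)=\int_t^{1-\sigma}P_\tau e\,d\tau-h(t)P_te.\tag{10}$$
Let $\|u\|=1$ and $v=(M^*)^{-1}u$. Then $\|v\|\le1/(ps)$ and $\langle Mv,v\rangle=\langle v,u\rangle\le1/(ps)$. For $t\le\tau\le1-\sigma$ we have $\|F'(\tau e)-M\|\le7s$, so $\langle P_\tau v,v\rangle\le C/s$. The Cauchy–Schwarz inequality for $P_\tau+P_\tau^*\ge0$, together with (b), gives
$$|\langle P_\tau e,v\rangle|\le2\sqrt{\Delta'(\tau)\langle P_\tau v,v\rangle}+|\langle v,P_\tau^*e\rangle|\le C\sqrt{\Delta'(\tau)/s}+C\sigma/s.$$
Now pair (10) with $v$. The result follows because $0\le h(t)\le s/2$ and, by (8), $\int_t^{1-\sigma}\sqrt{\Delta'/s}\le\sigma$. ■

The next lemma is a variant of Coppel's principle [6] that a scalar iteration without two-cycles converges.

LEMMA 2. *Let $\tau_0<\xi<\tau_1$, let $T$ be continuous on $J=[\tau_0,\tau_1]$, and let $\eta\ge0$. Suppose that the sequence $(\tau_n)$ avoids $\xi$ and satisfies*
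$$\tau_n<\tau_{n+1}\le T(\tau_n)+\eta\ \text{ if }\tau_n<\xi,\qquad T(\tau_n)-\eta\le\tau_{n+1}<\tau_n\ \text{ if }\tau_n>\xi.$$
*Suppose that it either ends at its first term outside $J$, or stays in $J$, crosses $\xi$ infinitely often and does not converge. Then there are $x<y$ in $J$, terms or limits of terms, with $x\le\xi\le y$ and*
$$T(x)\ge y-\eta,\qquad T(y)\le x+\eta.$$

PROOF: Call a term left or right according to its side of $\xi$. Suppose first that the left terms strictly increase and the right terms strictly decrease. Then the sequence stays in $J$. Take for $x$ and $y$ the two limits, and pass to the limit along the crossings.

Otherwise let $\tau_{n+1}$ be the first term that breaks this monotonicity, say a left one. Then $y=\tau_n$ is a right term. If $x=\tau_m$ is the last left term before it, then $y\le\tau_{m+1}\le T(x)+\eta$ and $T(y)-\eta\le\tau_{n+1}\le x$. The other case is symmetric. ■

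For $0\le x<y<1$ define
$$H(t)=\min\{1+t_+^p,\ \varphi'(x)+K(t-x)_+^p,\ \varphi'(y)+K(y-t)_+^p\},$$
$$D(x,y)=\int_x^yH(t)\,dt-(y-x)(\varphi'(x)+\varphi'(y)).$$
Any admissible scalar function $g$ satisfies $g'\le H+(g'-\varphi')(x)+(g'-\varphi')(y)$ on $[x,y]$. Consequently
$$g(y)-g(x)-(y-x)(g'(x)+g'(y))\le D(x,y).\tag{11}$$
We also need the function and constants
$$B_p(\lambda)=\int_0^1\min\{\lambda u^p,\lambda(1-u)^p-1\}\,du,\qquad\kappa=3+\sqrt{10},\qquad u_{1,2}=\tfrac12(1\mp\kappa^{-1}),$$
$$\mu=\frac32-\frac{u_1^2\log u_1+u_2^2\log u_2}{u_1^2+u_2^2},\qquad d_\varepsilon=\exp(\mu)\,(K/\kappa)^{1/\varepsilon}.$$

LEMMA 3. *Put $s=1-x$, $d=y-x$, $b=(1-y)/d$ and $\beta(d)=B_p(Kd^{-\varepsilon}/p)$. Then*
$$-\varphi(x)-\varphi'(x)d=\tfrac p2(b^2-1)d^2-\gamma+O(\varepsilon s^3),\tag{12}$$
$$D(x,y)\le pd^2(\beta(d)-b)+O(\varepsilon s^3),\tag{13}$$
*with equality in (13) if $Kd^p\le2x^p$. The function $B_p$ is increasing and 1-Lipschitz, and $B_1(\kappa)=1$. As $\varepsilon\to0$,*
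$$\beta(d)=1+\tfrac{\sqrt{10}}2\,\varepsilon\log(d_\varepsilon/d)+o(\varepsilon),\tag{14}$$
*uniformly for $d/d_\varepsilon$ in compact subsets of $(0,\infty)$.*

PROOF: Formulas (12) and (13) follow from (4) and $s=(b+1)d$. For (13) we drop the first entry of the minimum defining $H$, which is inactive if $Kd^p\le2x^p$.

For $\lambda\ge1$ we have $B_1(\lambda)=(\lambda-\lambda^{-1})/4-1/2$, so $B_1(\kappa)=1$. Near $(p,\lambda)=(1,\kappa)$ the two branches cross transversally near $u_1$, so $B$ is smooth there. At that point
$$\lambda\,\partial_\lambda B=\tfrac\kappa2(u_1^2+u_2^2)=\tfrac{\sqrt{10}}2,\qquad-\partial_pB=-\kappa\sum_i\int_0^{u_i}u\log u\,du=\tfrac{\sqrt{10}}2(\mu-1).$$
For $\lambda=Kd^{-\varepsilon}/p$ we have $\log(\lambda/\kappa)=\varepsilon(\log(d_\varepsilon/d)-\mu+1)+O(\varepsilon^2)$. This gives (14). ■

## 3. MAIN RESULTS

THEOREM 1. *There are absolute constants $K_0>1$ and $C$ with the following property. Let $F$ be an admissible operator in a Hilbert space, and assume*
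$$K\gamma^{-(1-p)/2}\le K_0.\tag{15}$$
*(For $p=1$ this means $K\le K_0$, and $\gamma=0$ is allowed.) Then Newton's method succeeds, and*
$$\|x_n-x^*\|\le C\,(0.51)^n.$$
*If $\gamma>0$, there is also $n_0\le C+\log(1/\gamma)$ with $\|x_{n_0+j}-x^*\|\le4^{-(1+p)^j}$ for all $j\ge0$.*

PROOF: If $\sigma=0$, then $\gamma=0$, $p=1$ and $\Delta=0$. Equality in the Cauchy–Schwarz inequality gives $F(0)=-e/2$ and $F'(te)e=(1-t)e$. Hence $x_n=(1-2^{-n})e$, and we are done.

Let $\sigma>0$ and write $K_0=1+\vartheta$. Since $\gamma\le\frac12$ and $\gamma\le\sigma^2$, condition (15) implies
$$\varepsilon\le3\vartheta,\qquad K\sigma^{-\varepsilon}\le1+\vartheta.\tag{16}$$
Only (16) will be used to prove success. For small $\vartheta$ it implies (9), and Young's inequality gives
$$Kr^p\le(1+\vartheta)(r+\varepsilon\sigma)\qquad(r\ge0).\tag{17}$$
We shall choose absolute constants in the order $C_1$, $C_2$, $j_0$, $L$, $\vartheta$, with $L$ large and $\vartheta\le L^{-3}$. In Steps 1–5 the implied constants do not depend on $L$ or $\vartheta$.

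*Step 1: Newton steps from the ray.* Let $s=1-t\ge2\sigma$. For $t\le\tau\le1-\sigma$ we have $\varphi'(t)-\varphi'(\tau)\ge p(\tau-t)$, so (17) gives $\Delta'(\tau)\ge\Delta'(t)-O(\vartheta s)$. Integrating in $\tau$ and using (8), we get $s\Delta'(t)\le C(\sigma^2+\vartheta s^2)$.

Lemma 1(b) gives also $s\Delta'(t)\le C\sigma s$. Since $\min(\sigma s,\vartheta s^2)\le(\vartheta\sigma s^3)^{1/2}$, Lemma 1(c) yields
$$\|N(te)-(t+h(t))e\|\le C\rho(s),\qquad\text{where }\rho(s)=\sigma+(\vartheta\sigma s^3)^{1/4}.\tag{18}$$
By (4), $p(s^2-\sigma^2)/(2s)\le h(t)\le s/2$.

*Step 2: the tube.* Put
$$Z(s)=\{(1-s)e+z:\ z\perp e,\ \|z\|\le C_1\rho(s)\}.$$
We claim that
$$L\sigma\le s\le1,\ x\in Z(s)\ \Longrightarrow\ N(x)\in Z(s')\text{ for some }s'\in[0.49s,\,0.51s].\tag{19}$$
In this range $C_1\rho(s)/s\le C_1(L^{-1}+\vartheta^{1/4})$ is as small as we please. In particular $Z(s)\subset U$. Write $x=te+z$ and $y=N(te)$. Then
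$$F'(x)(N(x)-y)=\big[F(te)-F(x)-F'(x)(te-x)\big]+(F'(te)-F'(x))(y-te).\tag{20}$$
By (5), (7), (17) and (18),
$$\|N(x)-y\|\le(1+\vartheta)(\|z\|+\sigma)\,\frac{\|z\|+s/2+C\rho(s)}{p(s-\|z\|)}\le0.55(\|z\|+\sigma).$$
Thus $s'=1-\langle N(x),e\rangle$ lies in $[0.49s,0.51s]$. The component of $N(x)$ orthogonal to $e$ has norm at most $(0.55C_1+C)\rho(s)$, with $C$ independent of $C_1$. Choose $C_1$ so that this is at most $0.58C_1\rho(s)$. Since $0.49^{3/4}>0.58$, we obtain (19).

Now $x_0\in Z(1)$. Hence $x_n\in Z(s_n)$, with $s_n\le(0.51)^n$, up to the first index $m$ for which $s_m<L\sigma$.

*Step 3: a long step cannot be radial.* Put
$$d_n=1-\|x_n\|,\quad r_n=\|x_{n+1}-x_n\|,\quad\delta_n=\|x_n\|+r_n-\|x_{n+1}\|,\quad Y_n=d_n(2r_n-d_n).$$
Thus $\delta_n\ge0$, and $Y_n\le0$ is Kantorovich's condition at $x_n$ when $p=K=1$. We claim that
$$2r_n-d_n\le4\delta_n+O(\vartheta r_n)\qquad\text{if }\sigma/32\le r_n\le d_n.\tag{21}$$
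Write $t=\|x_n\|$ and $t'=\|x_{n+1}\|$. If $t'<t$, then $\delta_n>r_n$ and the claim is clear. Otherwise let $u=x_{n+1}/t'$ and $w=\|x_n-tu\|$. Then
$$w^2=2t(t-\langle x_n,u\rangle)\le r_n^2-(t'-t)^2\le2r_n\delta_n.$$
Pair the identity
$$F(tu)+F'(x_n)(x_{n+1}-tu)=F(tu)-F(x_n)-F'(x_n)(tu-x_n)$$
with $u$. By (5)–(7) and (17),
$$\varphi(t)+\varphi'(t)(t'-t)\le\tfrac12w^2+O(\vartheta r_n^2).$$
By (4), therefore, $r_n-\delta_n=t'-t\le d_n/2+\delta_n+O(\vartheta r_n)$. This is (21).

*Step 4: decay of $Y_n$.* Suppose that $x_n\in U$, $r_n\ge\sigma/32$ and $Y_n\le d_n^2/5$. Then $r_n\le0.6d_n$, so
$$d_{n+1}=d_n-r_n+\delta_n\ge\max(0.4d_n,\tfrac23r_n).\tag{22}$$
By (5), (7) and (17), $2d_{n+1}r_{n+1}\le(1+O(\vartheta))r_n^2$. It follows that $r_{n+1}\le0.8r_n$ and
$$Y_{n+1}\le(2r_n-d_n-\delta_n)(d_n+\delta_n)+O(\vartheta r_n^2).$$
The product is nonpositive unless $\delta_n<2r_n-d_n$. In that case $d_n<2r_n$, and the second factor is at most $1.2d_n$. By (21), the first factor is at most $\frac34(2r_n-d_n)+O(\vartheta r_n)$. In either case,
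$$Y_{n+1}\le0.9\max(Y_n,0)+O(\vartheta r_n^2).\tag{23}$$

*Step 5: from the tube to the solution.* If $m=0$, put $\ell=0$. Then $Y_\ell\le0$ and $r_\ell\le L\sigma$.

If $m\ge1$, put $\ell=m-1$, so that $L\sigma\le s_\ell\le3L\sigma$. Since $\vartheta\le L^{-3}$, both $x_\ell$ and $x_m$ are within $4C_1\sigma$ of the ray. For large $L$ we thus have $\sigma\le r_\ell\le0.6d_\ell$ and $L\sigma/2\le d_\ell\le3L\sigma$.

The step from $x_\ell$ to $x_m$ advances at least $0.49s_\ell$ along $e$, and either $x_\ell=0$ or $\langle x_\ell,e\rangle\ge0.49$. Pythagoras' theorem therefore gives $\delta_\ell=O(\sigma^2/s_\ell)$. By (21),
$$Y_\ell\le C_2\sigma^2,$$
where $C_2$ does not depend on $L$.

As long as the hypotheses of Step 4 have held at $\ell,\dots,\ell+j-1$, we obtain from (22) and (23)
$$Y_{\ell+j}\le0.9^j\max(Y_\ell,0)+C\vartheta L^2\sigma^2,\qquad d_{\ell+j}\ge\max(0.4^jd_\ell,\ \sigma/48).$$
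Choose $j_0$ with $0.9^{j_0}C_2\le10^{-5}$. Then choose $L$ with $(0.4^{j_0}L/2)^2\ge5(C_2+1)$, and finally $\vartheta$ with $C\vartheta L^2\le10^{-5}$. With these choices $Y_{\ell+j}\le d_{\ell+j}^2/5$. To see this, use the first lower bound for $d_{\ell+j}$ when $m\ge1$ and $j<j_0$, and the second one otherwise.

Step 4 can therefore be repeated until $r_n<\sigma/32$. This takes a bounded number of steps, since $r_{\ell+j}\le3L\sigma\,(0.8)^j$. At that index $r_n\le0.6d_n$, so $x_{n+1}\in U$ and Lemma 1(a) applies. The method succeeds.

For the error bounds, note that $\|x_n-x^*\|\le2s_n$ for $n\le m$, and that $\sigma\le s_m\le(0.51)^m$. During Step 5 the error is $O(L\sigma)$, and afterwards Lemma 1(a) controls it. Finally, $\sigma\ge\sqrt\gamma$ gives $m\le\log(1/\gamma)$. ■

*Remark.* In our normalization the majorizing sequence of [1] is given by $v_0=0$, $v_1=a$ and $\varphi'(v_n)(v_{n+1}-v_n)=K(v_n-v_{n-1})^{1+p}/(1+p)$. The numbers $\varphi(v_n)+\varphi'(v_n)(v_{n+1}-v_n)$ start at $0$, and their increments are
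$$\int_0^{v_{n+1}-v_n}\big(Ku^p+v_n^p-(v_n+u)^p\big)\,du\ge0.$$
If $v_n$ stays below 1, their limit is at most $\gamma$. For $K$ and $p$ near 1, the increment with $n=1$ already forces $\gamma\ge c(K-p)$. So Theorem 1 cannot be obtained from that sequence.

We turn to the real line. Let $t_0=0$ and $t_{n+1}=\nu(t_n)$.

THEOREM 2. *Let $E=\mathbb R$, $0<p\le1$, $K\ge1$ and $0<a\le p/(1+p)$. The following are equivalent.*

(a) *For every admissible $F$ and all $\theta_n\in(0,1]$ with $\sum\theta_n=\infty$, the iteration $x_{n+1}=x_n-\theta_nF(x_n)/F'(x_n)$, $x_0=0$, remains in $(-1,1)$ and converges to a zero.*

(b) *The same holds when only the first step may be damped.*

(c) *$D(x,y)<0$ whenever $0\le x<1$ and $x<y\le\nu(x)$.*

*Moreover, if $D(t_n,t_{n+1})\ge0$ for some $n$, then the undamped iteration enters a two-cycle for some admissible $F$.*

PROOF: Assume (c). By reflection we may take $F(0)<0$. Let $\xi$ be the zero of $F$. For $0\le t<\xi$ we have $t<N(t)\le\nu(t)<1$. A sequence that stays in $(-1,1)$ and eventually on one side of $\xi$ is eventually monotone, and it converges to $\xi$ because $\sum\theta_n=\infty$.

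If (a) fails, we may therefore apply Lemma 2 from the first crossing of $\xi$, with $\eta=0$. It gives $0\le x<y<1$ with $N(x)\ge y$ and $N(y)\le x$. Then $y\le\nu(x)$ and $F(y)-F(x)\ge(y-x)(F'(x)+F'(y))$. By (11) this contradicts (c). So (c) implies (a), and clearly (a) implies (b).

Now let $x<y\le\nu(x)$ and $D(x,y)\ge0$. After decreasing $a$ we may assume $y=\nu(x)$. Put
$$h_0(t)=1-\min(t_+,y)^p,\qquad h_1=\max(h_0,H).$$
Both functions are $p$-Hölder on $\mathbb R$ with constant $K$, and $|h_i(t)-1|\le|t|^p$. They agree outside $(x,y)$, and $h_1=H$ on $[x,y]$. Hence
$$F_\lambda(t)=-a+\int_0^t\big((1-\lambda)h_0+\lambda h_1\big)\qquad(0\le\lambda\le1)$$
is admissible and equals $\varphi$ on $[0,x]$. We have $F_0(y)=\varphi(y)\le0$ and $F_1(y)=D(x,y)+\varphi'(y)(y-x)$. So $F_\lambda(y)=\varphi'(y)(y-x)$ for some $\lambda$. For this function $N(x)=y$ and $N(y)=x$.

If $x=t_n$, the undamped iteration reaches this cycle. In general, $t_n$ increases to the zero of $\varphi$ in $(0,1]$, and the $n$th iterate of $\nu$ maps $(0,a]$ onto $(t_n,t_{n+1}]$. A suitable $\theta_0$ therefore leads to the cycle, and (b) fails. ■

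COROLLARY. *If $p<1$, then $\Gamma_1(p,K)>0$ for every $K\ge1$. If $p=1$ and $a=\frac12$, Newton's method succeeds for all admissible scalar functions if and only if $K<3+\sqrt{10}$.*

PROOF: Let $p<1$, $\gamma=0$ and $(x,y)=(t_n,t_{n+1})$. As $n\to\infty$ we have $s\to0$, $b\to1$ and $\beta(d)\to\infty$. By Lemma 3, $D(t_n,t_{n+1})>0$ for some $n$. By continuity this persists for small $\gamma>0$.

For $p=1$ and $\gamma=0$, formula (12) shows that $y\le\nu(x)$ means $b\ge1$. If $K<\kappa$, then (13) gives condition (c). If $K\ge\kappa$, then $D(t_n,t_{n+1})=d^2(B_1(K)-1)\ge0$ for large $n$. ■

In particular $K_0<\kappa$. Our last theorem shows that for gradients the scalar two-cycles are asymptotically the worst case.

THEOREM 3. *Fix $1\le K<K_0$, where $K_0=1+\vartheta$ is the constant from the proof of Theorem 1. As $p\uparrow1$,*
$$\Gamma_g(p,K)\sim\Gamma_1(p,K)\sim\Lambda:=\frac{\sqrt{10}}2\,\varepsilon\,\max_{n\ge1}4^{-n}\log(2^nd_\varepsilon).$$

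PROOF: For small $\varepsilon$, a maximizing $n$ satisfies $2^{1/3}\le2^nd_\varepsilon\le2^{4/3}$. Hence $\Lambda$ is comparable to $\varepsilon d_\varepsilon^2$.

*Step 1: the lower bound.* Fix $0<\eta<1$, take $\gamma=(1-\eta)\Lambda$, and let $n$ be a maximizing index. By (4), the numbers $s_j=1-t_j$ satisfy $s_j\ge2^{-j}$ and
$$s_{j+1}=\tfrac12s_j\big(1+O(\varepsilon s_j+\gamma/s_j^2)\big).$$
Since $\gamma=O(\varepsilon4^{-n})$, we get $s_j=2^{-j}(1+O(\varepsilon))$ for $j\le n$. For $(x,y)=(t_{n-1},t_n)$ the left side of (12) vanishes, so
$$b-1=(1-\eta+o(1))\tfrac{\sqrt{10}}2\varepsilon\log(2^nd_\varepsilon).$$
By Lemma 3, $D(x,y)>0$ for small $\varepsilon$. Theorem 2 now gives $\Gamma_1\ge(1-\eta)\Lambda$.

For the upper bound, take a sequence of admissible gradients with $\varepsilon\to0$ and $\gamma\ge\Lambda$ for which the method does not succeed. We must show that $\gamma\le(1+o(1))\Lambda$.

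Since $\sigma^2\ge2\Lambda$, we have $K\sigma^{-\varepsilon}\le\kappa+o(1)$, so (9) holds. Since (16) must fail, $\sigma<(K/K_0)^{1/\varepsilon}$. In particular $\sqrt\sigma=o(\varepsilon)$.

*Step 2: only the direction $e$ degenerates.* Write $F=\nabla f$. Let $\Phi''=\varphi'$ with $\Phi(0)=\Phi'(0)=0$. By (5),
$$f(z)-f(0)-\langle F(0),z\rangle\ge\Phi(\|z\|).$$
By (8), the two sides differ by at most $\sigma^2/2$ on the segment $[0,x^*]$. Take $t=1-\sqrt\sigma$ and a unit vector $u\perp e$. Since $\Phi'(r)\ge pr/(1+p)$ on $[0,1]$,
$$f(te+\sqrt\sigma\,u)+f(te-\sqrt\sigma\,u)-2f(te)\ge\frac{p\sigma}{1+p}-\sigma^2.$$
It follows that $\langle F'(x^*)u,u\rangle\ge\frac12-o(1)$, uniformly in $u$. On the other hand, Lemma 1(b) and self-adjointness give
$$F'(te)e=\varphi'(t)e+O(\sigma)\qquad(0\le t\le1-\sigma).\tag{24}$$

*Step 3: reduction to the line.* Let $T(t)=t-g(t)/g'(t)$. For a small absolute constant $\bar s$, put
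$$W=\{te+z:\ z\perp e,\ \sigma/3\le s=1-t\le\bar s,\ \|z\|\le s^{3/2}\}\subset U.$$
In this range $s^{-\varepsilon}$ is bounded, by (9). Let $x=te+z\in W$ and $N(x)=t'e+z'$ with $z'\perp e$.

By Step 2, $F'(x)e=O(s)$, $F(te)=O(s^2)$, and the compression of $F'(x)$ to $e^\perp$ is at least $I/3$. Also $ps\le g'(t)\le Cs$ and $\langle F'(x)e,e\rangle=g'(t)+O(s^{3/2})$. By (7),
$$F'(x)\big((t'-t)e+z'\big)=-F(te)+O(s^3).$$
The component in $e^\perp$ gives $z'=O(s^2+s|t'-t|)$. The component along $e$ then gives $(g'(t)+O(s^{3/2}))(t'-t)=-g(t)+O(s^3)$. Therefore
$$t'=T(t)+O(s^{3/2}),\qquad z'=O(s^2).\tag{25}$$

*Step 4: an approximate two-cycle.* By (24), $N(te)=\frac12(1+t)e+o(1)$ for each fixed $t<1$. Using (20) inductively, we find
$$x_n=(1-2^{-n})e+o(1)\quad\text{for each fixed }n.\tag{26}$$
So the iterates enter $W$. Write $\tau_n=\langle x_n,e\rangle$ and $s_n=1-\tau_n$.

By Lemma 1(a), no iterate comes within $\sigma/64$ of $x^*$. For $x_n\in W$ this implies $|s_n-\sigma|\ge cs_n$, and then $|g(\tau_n)|\ge\frac p2|s_n^2-\sigma^2|\ge cs_n^2$. If $\bar s$ is small, (25) shows that $\tau_n$ moves in the direction of $1-\sigma$ by at least $cs_n$.

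Since $T\le\nu$ to the left of $1-\sigma$, we also have $s_{n+1}\ge\frac12s_n-O(s_n^{3/2})\ge s_n/3$. Hence $x_{n+1}\in W$ unless $s_{n+1}>\bar s$.

There is thus a first index $k$ with $\tau_k<1-\sigma<\tau_{k+1}$, and $s_k\le3\sigma$. Apply Lemma 2 from this index. It gives numbers $x,y$ with $\tau_k\le x<1-\sigma<y\le\tau_{k+1}$ and $c\sigma\le d=y-x\le3\sigma$, such that
$$T(x)\ge y-C\sigma^{3/2},\qquad T(y)\le x+C\sigma^{3/2}.$$
Use the first inequality in (12), and both in (11) and (13). As $\sqrt\sigma=o(\varepsilon)$, we obtain
$$\gamma+\Delta(x)\le\tfrac p2(b^2-1)d^2+o(\varepsilon d^2),\qquad b\le\beta(d)+o(\varepsilon).\tag{27}$$
In particular $\beta(d)\ge1-o(\varepsilon)$. By (14) and the monotonicity of $\beta$, this gives $d\le2d_\varepsilon$.

Both $b$ and $Kd^{-\varepsilon}$ are bounded, and $B_p$ is 1-Lipschitz. So $\beta(d)-1\le C\varepsilon(1+\log_+(d_\varepsilon/d))$, and (27) yields
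$$c\,\varepsilon d_\varepsilon^2\le\gamma\le C\varepsilon d^2\big(1+\log_+(d_\varepsilon/d)\big).$$
Hence $d\ge cd_\varepsilon$. Now (14) applies to $d$. We conclude that $b=1+O(\varepsilon)$ and
$$\gamma+\Delta(x)\le\tfrac{\sqrt{10}}2\,\varepsilon d^2\log(d_\varepsilon/d)+o(\varepsilon d_\varepsilon^2).\tag{28}$$

*Step 5: $d$ is nearly a power of 2.* By (28), $\gamma$ and $\Delta(x)$ are $O(\varepsilon\sigma^2)$. Fix a large $m$ and let $m\le n<k$. Then $\Delta(\tau_n)=O(\varepsilon\sigma^2)$. Averaging $\Delta'$ over $[\tau_n-\sqrt\varepsilon\,\sigma,\tau_n]$ and using its Hölder continuity gives $\Delta'(\tau_n)=O(\sqrt\varepsilon\,\sigma)$. By (4) and (25),
$$s_{n+1}=\tfrac12s_n\big(1+O(\sqrt{s_n}+\sqrt\varepsilon\,\sigma/s_n)\big).$$
These $s_n$ decrease geometrically and exceed $\sigma$. Therefore
$$2^ks_k=2^ms_m\big(1+O(\sqrt{s_m}+\sqrt\varepsilon)\big).$$
Let $\varepsilon\to0$ and then $m\to\infty$. By (26), $2^ks_k\to1$. Finally,
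$$(b+1)d\le s_k\le(2+o(1))s_{k+1}\le(2+o(1))\,bd,$$
so $d\sim2^{-k-1}$. Inserting this in (28) gives $\gamma\le(1+o(1))\Lambda$. ■

Theorems 1 and 3 together bound the margin for arbitrary admissible operators in Hilbert space. For fixed $K<K_0$ and $p<1$ close to 1,
$$c\,\varepsilon\,(K/\kappa)^{2/\varepsilon}\le\Gamma(p,K)\le(K/K_0)^{2/\varepsilon}.$$
Thus (15) has the right form, and only the value of $K_0$ is in question. Note also that $\Lambda/(\varepsilon d_\varepsilon^2)$ has no limit: for small $\varepsilon$ it is a nonconstant periodic function of $1/\varepsilon$.

## 4. APPLICATIONS

*Example 1.* Let $F(0)=-\frac12$. Let $F'$ be piecewise linear through the points
$$(0,1),\quad(\tfrac12,\tfrac12),\quad(\tfrac58,\tfrac98),\quad(\tfrac34,\tfrac14),$$
and constant outside $[0,\frac34]$. Then $F$ is admissible with $p=1$, $a=\frac12$ and $K=7$, and it has a simple zero. Its Newton iterates are $0,\frac12,\frac34,\frac12,\frac34,\dots$. By the Corollary, no such scalar example exists with $K<3+\sqrt{10}=6.16\ldots$.

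*Example 2.* Take scalar equations with $K=1$ and $p=\frac12$, the exponent used in the examples of [1]. The solvability condition is $a\le\frac13$. The following values are numerical evaluations, and they are not used in any proof.

The majorizing sequence of [1] breaks down already at $a=\frac14$, where $v_6\approx1.14$. By contrast, condition (c) of Theorem 2 holds for $a$ below
$$\inf\big\{y(1-\sqrt x)+\tfrac13x^{3/2}:\ 0\le x<y<1,\ D(x,y)\ge0\big\}\approx0.3238.$$
For $a=0.325$ one finds $t_2\approx0.6123$, $t_3\approx0.7600$ and $D(t_2,t_3)\approx1.4\cdot10^{-4}>0$, so the undamped method can cycle. The optimal bound on $a$ for scalar equations therefore lies between about $0.3238$ and $0.325$.

*Example 3.* Let $F=\nabla f$, with $f''(x_0)$ positive definite and invertible. Then $F'(x_0)^{-1}F'(x)$ is self-adjoint for the inner product $\langle f''(x_0)\cdot,\cdot\rangle$. If (3) is read in the corresponding norm and $K<K_0$, Theorem 3 applies. This covers the finite difference equations for $x''+|x|^{1+p}=0$ (compare [1]) at starting points with a definite Jacobian. As $p\to1$, the margin $(1+o(1))\Lambda$ suffices, uniformly in the number of mesh points.

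## REFERENCES

[1] I.K. Argyros, 'On Newton's method and nondiscrete mathematical induction', *Bull. Austral. Math. Soc.* **38** (1988), 131–140.

[2] I.K. Argyros, 'Concerning the "terra incognita" between convergence regions of two Newton methods', *Nonlinear Anal.* **62** (2005), 179–194.

[3] I.K. Argyros, Y.J. Cho and S. George, 'On the "terra incognita" for the Newton–Kantrovich method with applications', *J. Korean Math. Soc.* **51** (2014), 251–266.

[4] I.K. Argyros and S. Hilout, 'Weaker conditions for the convergence of Newton's method', *J. Complexity* **28** (2012), 364–387.

[5] F. Cianciaruso and E. De Pascale, 'Newton–Kantorovich approximations when the derivative is Hölderian: old and new results', *Numer. Funct. Anal. Optim.* **24** (2003), 713–723.

[6] W.A. Coppel, 'The solution of equations by iteration', *Proc. Cambridge Philos. Soc.* **51** (1955), 41–43.

[7] E. De Pascale and P.P. Zabreiko, 'Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement', *Z. Anal. Anwend.* **17** (1998), 271–280.

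[8] G. Glaeser, 'Racine carrée d'une fonction différentiable', *Ann. Inst. Fourier* **13** (1963), 203–210.

[9] L.V. Kantorovich and G.P. Akilov, *Functional Analysis in Normed Spaces* (Pergamon Press, Oxford, 1964).

[10] H.B. Keller, 'Newton's method under mild differentiability conditions', *J. Comput. System Sci.* **4** (1970), 15–28.

[11] F.A. Potra and V. Pták, 'Sharp error bounds for Newton's process', *Numer. Math.* **34** (1980), 63–72.

[12] B.A. Vertgeim, 'On conditions for the applicability of Newton's method' (in Russian), *Dokl. Akad. Nauk SSSR* **110** (1956), 719–722.
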